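# SAMPLING THEOREMS FOR IMPUTING TIME SERIES OF UNKNOWN CHAOTIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An imputation method that treats a time series as a trajectory must learn the dynamics from the record it is trying to repair. We ask which missing patterns permit this. We consider infinite, noise-free records of an unknown Lipschitz map of $\mathbb R^d$ whose compactly supported invariant measure mixes exponentially and gives polynomially small mass to small balls. List the times of the observed scalar entries as $t_1\le t_2\le\cdots$, and call the mask *rich* if $\sum_n w^{t_{n+d}-t_n}$ diverges for every $w>0$. For an arbitrary mask, richness fails exactly when independent uniform noise can be fitted without error by a bounded orbit of a $C^r$ map. When whole snapshots are missing, the data determine the trajectory almost surely if and only if the mask is rich and its gaps have greatest common divisor one. When entries are observed independently with nonincreasing probabilities $p_t$, the criterion is $\sum_t p_t^{d+1}=\infty$, with necessity proved in almost every orthonormal coordinate frame. Finally, consider generic invertible maps whose attractor has, for each $k$, dense periodic points of period coprime to $k$. We reconstruct almost every such trajectory from any mask of positive upper density that observes each channel infinitely often, even if no two channels are ever observed together.

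## 1 INTRODUCTION

Multivariate recordings lose data in structured ways. Sensors run at different rates, share a communication line, or fail together for long periods. A natural response is to regard the series as a trajectory, fit a dynamical model to the surviving entries, and let the model supply the rest. The deep reservoir architecture DL-DRCN (Anonymous) follows this approach. Its analysis assumes reservoirs that can reproduce the ground truth, and it leaves open the case in which input and target channels are missing simultaneously.

Behind both restrictions is a question about the data: for which masks do the observed entries determine the missing ones? If two smooth models fit the record exactly and disagree on the gaps, zero training error certifies nothing. The question is delicate because the record may contain no complete transition $(x_t,x_{t+1})$, or even no complete snapshot.

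**Our contributions.** We work with infinite records of systems that are chaotic in the sense of Definition 3.2. Unless stated otherwise, observations are exact and conclusions hold almost surely.

(1) We give a reconstruction procedure that needs no complete snapshot. It applies to generic invertible systems with suitably dense periodic points, under any mask of positive upper density that observes each channel infinitely often (Theorem 4.1).

(2) For every mask, we show that a single power series decides whether independent noise can be fitted by a deterministic model. If it can, and the coordinate frame is typical, then any finite set of missing entries of a chaotic series can be given almost any values (Theorem 4.4).

(3) We characterize the block masks for which the true trajectory is the only Lipschitz completion. For all other block masks and $d\ge2$, no imputation rule succeeds on all $C^r$ chaotic systems (Theorem 4.5).

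(4) For independent observations with nonincreasing probabilities, we find the threshold for uniqueness. It is sharp in almost every coordinate frame (Theorem 4.6).

## 2 RELATED WORKS

Recurrent networks (Cao et al., 2018), diffusion models (Tashiro et al., 2021) and reservoir observers (Lu et al., 2017) are established tools for inferring unobserved values. For chaotic signals, Paparella (2005) fills a gap with orbit segments from the rest of the record. Viswanath et al. (2011) relate the forecast horizon of a complete record to the logarithm of its length. These works do not characterize admissible masks.

The closest results are delay embedding theorems (Takens, 1981; Sauer et al., 1991). Deyle & Sugihara (2011) allow several channels and nonconsecutive lags, and Choi (2026) obtains embeddings simultaneously for all masked windows with sufficiently many entries. Such theorems say that a window determines the state *once the system is known*. As Choi stresses, this does not identify the system. Botvinick-Greenhouse et al. (2024) study identification from invariant measures in delay coordinates, using complete delay vectors. Theorem 4.1 supplies the identification step under a mask.

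Conditions on sampling have been obtained for linear models (Markovsky, 2013; Aldroubi & Krishtal, 2014), where coprimality also appears (Vaidyanathan & Pal, 2010). Nonlinear results concern finitely parametrized families (Sontag, 2002; Boullé et al., 2026), or uniform sampling of systems with Koopman invariant subspaces (Zeng et al., 2022). Koutsogiannis et al. (2024) study interpolation sets for topological systems, with no constraint on dimension or smoothness. To our knowledge, no necessary and sufficient condition on irregular masks was known for a nonparametric class of nonlinear systems.

Several of our tools are borrowed. Using periodic multipliers to restrict commuting maps comes from centralizer theory (Kopell, 1970; Palis & Yoccoz, 1989). Our embedding argument follows Sauer et al. (1991). Steering chaotic orbits by small perturbations is the targeting idea of Shinbrot et al. (1990). Iterating a short return is standard in recurrence theory; see Collet (2001).

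## 3 BACKGROUND: IMPUTATION AS A UNIQUENESS PROBLEM

### 3.1 MASKS AND COMPLETIONS

**Notations.** A time series consists of snapshots $x_t\in\mathbb R^d$, $t\in\mathbb N=\{0,1,\dots\}$, with entries $x_{i,t}$. The *mask* is a known infinite set $\mathcal M\subset\{1,\dots,d\}\times\mathbb N$, independent of the series. The *data* are the entries indexed by $\mathcal M$. We write $J(t)$ for the set of channels observed at time $t$. Norms are Euclidean, $r\ge1$ is a finite integer, and the constant $C$ may change between occurrences.

**Missing scenarios.** A *block mask* observes complete snapshots at times $0=s_0<s_1<\cdots$ and nothing else. Its *gaps* are $\ell_j=s_{j+1}-s_j$. A *random mask* contains each $(i,t)$ independently with probability $p_t$, where $p_t$ is nonincreasing and $\sum_t p_t=\infty$.

**Definition 3.1.** A *Lipschitz completion* of the data is a bounded sequence $(z_t)$ that agrees with the data and satisfies $z_{t+1}=g(z_t)$ for a Lipschitz map $g:\mathbb R^d\to\mathbb R^d$. A *$C^r$ completion* is defined in the same way with $g$ of class $C^r$. An *imputation rule* is a Borel map from data to sequences.

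Cutting off $g$ shows that every $C^r$ completion is a Lipschitz completion.

### 3.2 CHAOTIC SYSTEMS

**Definition 3.2.** A *chaotic system* is a Lipschitz map $f:\mathbb R^d\to\mathbb R^d$ with an invariant probability measure $\mu$ of compact support $A$ such that, for some $\gamma>0$ and $\kappa\in(0,1)$:

- **(A1)** $|\operatorname{Cov}_\mu(\varphi,\varphi'\circ f^n)|\le C\kappa^n\|\varphi\|_{\rm Lip}\|\varphi'\|_{\rm Lip}$ for all $n\ge0$ and all Lipschitz functions $\varphi,\varphi'$ on $A$;
- **(A2)** $\mu(B(x,\varepsilon))\le C\varepsilon^\gamma$ for all balls.

Here $\|\cdot\|_{\rm Lip}$ is the supremum norm plus the Lipschitz constant. The trajectory is $x_t=f^t(x_0)$ with $x_0\sim\mu$. Note that $f(A)=A$ and that $A$ has no isolated points. Only in Section 4.1 do we also assume:

- **(A3)** For every $k\ge1$, the periodic points in $A$ of period coprime to $k$ are dense in $A$.

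All three conditions hold for the physical measure of an infinite, topologically mixing hyperbolic attractor of a $C^2$ diffeomorphism. They follow from exponential mixing, the Gibbs property and specification, respectively (Bowen, 1971; 1975). Such attractors persist under perturbation.

**Proposition 3.3.** *For each chaotic system there is $\beta>0$ with the following properties.*

*(a) If $I\subset\mathbb N$ is infinite, then almost surely every point of $A$ is a limit point of $(x_t)_{t\in I}$.*

*(b) If $I$ is finite and nonempty, then $\mathbb P(\min_{t\in I}\|x_t-x_s\|>3|I|^{-\beta})\le C|I|^{-\beta}$ for every $s$.*

*(c) $\mathbb P(\|x_s-x_t\|\le\varepsilon)\le C\varepsilon^\beta$ for all $s\ne t$ and $\varepsilon>0$.*

*Proof.* Apply (A1) to bump functions, as in Appendix A. $\square$

## 4 SAMPLING THEOREMS FOR MULTIVARIATE TIME SERIES

### 4.1 AN IMPUTATION ALGORITHM WITHOUT COMPLETE SNAPSHOTS

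Masked data reveal some power $f^k$ in delay coordinates. We recover $f$ by taking a root of that power, and then learn one readout per channel.

**Recurring windows.** Suppose that $\mathcal M$ has positive upper density, meaning that $\limsup_T T^{-1}\sum_{t<T}|J(t)|>0$. Then the set $T_0$ of observation times of some channel $i_0$ has positive upper density. By the pigeonhole principle applied to its gaps, so does $T_0\cap(T_0-k)$ for some $k\ge1$.

Put $m=5d^2$. The set $T_0\cap(T_0-k)$ contains infinitely many $m$-element subsets of bounded diameter. Hence there is $P\subset\mathbb N$ with $|P|=m$ such that
$$I=\{t\in\mathbb N:\ t+P\subset T_0,\ \ t+k+P\subset T_0\}$$
is infinite. These choices depend only on the mask.

---

**Algorithm 1** Imputation by root extraction

**Input:** the data, and $i_0,k,P,I$ as above.

1. Form $w_t=(x_{i_0,t+p})_{p\in P}$ for $t\in I\cup(I+k)$.
2. Read the closure of $\{(w_t,w_{t+k}):t\in I\}$ as the graph of a map $F:W\to W$.
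3. Find a Lipschitz map $R:W\to W$ with $R^k=F$.
4. Fix $t\in I$ and put $w_s=R^{s-t}(w_t)$ for every $s\in\mathbb N$.
5. For each $i$, read the closure of $\{(w_s,x_{i,s}):(i,s)\in\mathcal M\}$ as the graph of $h_i:W\to\mathbb R$.

**Output:** $\hat x_{i,s}=h_i(w_s)$.

---

Let $Q\subset\mathbb R^d$ be a compact region with smooth boundary. Let $\mathcal E^r$ be the space of $C^r$ embeddings of $Q$ into its interior, with the $C^r$ topology.

**Theorem 4.1** (Recovery from asynchronous channels). *There is a residual set $\mathcal G\subset\mathcal E^r$ with the following property. Let $f\in\mathcal G$ have an invariant measure $\mu$ on $Q$ satisfying (A1)–(A3). Let $\mathcal M$ have positive upper density and observe every channel infinitely often. Then almost surely Algorithm 1 is well defined and returns every entry of the trajectory.*

*Proof.* A Lipschitz root of $f^k$ sends each periodic point to one that shares a Lyapunov exponent with it. Generically this forces the root to be $f$. Appendix B gives the argument. $\square$

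**Corollary 4.2** (Noisy data). *In Theorem 4.1, suppose that every channel is observed with bounded gaps. Then the data almost surely determine $A$ and $f|_A$, even after independent centered Gaussian noise of any known variance is added to each entry.*

*Proof.* Deconvolution replaces the closures in Algorithm 1. See Appendix B. $\square$

### 4.2 UNIQUENESS ANALYSIS

We now drop genericity, invertibility and (A3), and ask when *every* model that fits the data imputes correctly. A state has $d$ degrees of freedom, so the natural objects to count are groups of $d+1$ observed entries.

**Definition 4.3.** List the observed entries in time order, with times $t_1\le t_2\le\cdots$. Put
$$Z(w)=\sum_{n\ge1}w^{\,t_{n+d}-t_n},\qquad 0<w<1 .$$
The mask is *rich* if $Z(w)=\infty$ for every $w$, and *sparse* otherwise.

Changing finitely many entries of the mask does not affect this property. For a block mask, $Z(w)=d\sum_jw^{\ell_j}$.

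**Theorem 4.4** (Arbitrary masks). *Fix $r$ and a mask $\mathcal M$.*

*(i) Let the data be independent and uniform on $[0,1]$. If $\mathcal M$ is rich, they almost surely have no Lipschitz completion. If $\mathcal M$ is sparse, they almost surely have a $C^r$ completion.*

*(ii) Let $\mathcal M$ be sparse, let $(f,\mu)$ be chaotic, and let $\mathcal F$ be a finite set of missing entries. For almost every orthogonal matrix $O$, almost every $x_0$ and almost every $v\in\mathbb R^{\mathcal F}$, the data of $(Ox_t)$ have a $C^r$ completion equal to $v$ on $\mathcal F$. For block masks this also holds with $O$ the identity.*

*Proof.* A sparse mask splits into clusters of at most $d$ entries. We build one map that reproduces every cluster, and then join the clusters by a convergent sequence of perturbations. The rich case is a covering argument. See Appendix C. $\square$

**Theorem 4.5** (Block missing). *Let $\mathcal M$ be a block mask, and consider the condition*
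$$\sum_j w^{\ell_j}=\infty\ \text{ for every } w\in(0,1),\qquad\text{and}\qquad \gcd(\ell_0,\ell_1,\dots)=1. \tag{1}$$

*(i) Suppose (1) holds. For every chaotic system, almost surely the trajectory is the only Lipschitz completion of its data, and the map of that completion equals $f$ on $A$. A single imputation rule recovers almost every trajectory of every chaotic system.*

*(ii) Suppose (1) fails, and fix $r$. For every chaotic system with a $C^r$ map, the data almost surely have a $C^r$ completion different from the trajectory. If $d\ge2$, no imputation rule recovers almost every trajectory of every such system.*

*Proof.* Richness provides lags $L$ at which $g^L$ and $f^L$ nearly agree on any fixed observed state. Since the iterates of $g$ commute, a single exact observation then propagates to all of $A$. See Appendices D and E. $\square$

**Theorem 4.6** (Random missing). *Let $\mathcal M$ be a random mask and let $(f,\mu)$ be chaotic. If $\sum_tp_t^{d+1}=\infty$, then almost surely there is a complete snapshot, and every Lipschitz completion equals the trajectory from that snapshot onward. Otherwise $\mathcal M$ is almost surely sparse, so Theorem 4.4(ii) applies.*

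*Proof.* Both cases follow by counting groups of $d+1$ entries. See Appendix D. $\square$

Uniqueness gives a convergence guarantee that does not depend on the architecture or the training method.

**Corollary 4.7.** *In the uniqueness case of Theorem 4.5 or 4.6, the following holds almost surely. Let $z^{(k)}$ be uniformly bounded sequences, and let $g^{(k)}:\mathbb R^d\to\mathbb R^d$ have uniformly bounded Lipschitz constants. Suppose that, as $k\to\infty$,*
$$z^{(k)}_{t+1}-g^{(k)}(z^{(k)}_t)\to0\ \text{ for each } t,\qquad z^{(k)}_{i,t}\to x_{i,t}\ \text{ for each }(i,t)\in\mathcal M .$$
*Then $z^{(k)}_t\to x_t$ for each $t$ from the first complete snapshot onward.*

*Proof.* Every pointwise subsequential limit $z$ matches the data and satisfies $\|z_{t+1}-z_{s+1}\|\le C\|z_t-z_s\|$ for all $s,t$. By Kirszbraun's extension theorem it is a Lipschitz completion. Uniqueness and compactness give the claim. $\square$

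## 5 EXAMPLES

**Growing gaps.** The gaps $\ell_j=\lceil(\log(j+2))^\alpha\rceil$ with $0<\alpha<1$ satisfy (1). The trajectory is determined although each gap length occurs only finitely often. The gaps $\ell_j=\lceil c\log(j+2)\rceil$ give a sparse mask for every $c>0$.

**Density.** If $n+d$ entries are observed by time $T$, convexity gives $Z(w)\ge nw^{dT/n}$. So every sparse mask has $O(T/\log T)$ entries up to time $T$. The converse fails: the observation times $0$, $2^j$ and $2^j+1$ satisfy (1).

**One gap can matter.** Use the gap $k!$ exactly $k^{k!}$ times, for each $k\ge2$. This mask is rich, but all its gaps are even, so uniqueness fails. Inserting one odd gap anywhere restores uniqueness for every chaotic system.

**Decaying observation rates.** For $p_t=(t+1)^{-\alpha}$, the uniqueness condition of Theorem 4.6 is $\alpha\le1/(d+1)$.

**Multiplexed sensors.** Let $d\ge2$ and observe one channel per time step, in cyclic order. Theorem 4.1 covers this mask. Fitting an arbitrary smooth model does not suffice here. Choose widely separated vectors $v_0,\dots,v_{d-1}$, each vanishing in the channel observed at the corresponding phase. Then $z_t=x_t+v_{t\bmod d}$ is a wrong completion, as smooth as $f$.

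## 6 CONCLUSION

For the chaotic systems considered here, block masks admit an exact uniqueness criterion, and random masks have a threshold that is sharp in typical coordinates. Both are governed by how often $d+1$ entries occur close together in time. Under the genericity, periodic point and density hypotheses of Theorem 4.1, overlapping missing data do not prevent recovery.

**Limitations and future works.** The snapshot is assumed to be the full state, so hidden variables and exogenous inputs are not covered. The results concern infinite records, and only Corollary 4.2 allows a fixed noise level. We make no efficiency claim for Algorithm 1. Assumption (A3) typically fails for sampled flows, although Section 4.2 does not use it. For general entrywise masks, richness alone does not imply uniqueness, and an exact uniqueness criterion remains open.

## REFERENCES

- Aldroubi, A., Krishtal, I. Krylov subspace methods in dynamical sampling. arXiv:1412.1538, 2014.
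- Anonymous. Layer-varying deep reservoir computing architecture. Manuscript.
- Botvinick-Greenhouse, J., Martin, R., Yang, Y. Invariant measures in time-delay coordinates for unique dynamical system identification. arXiv:2412.00589, 2024.
- Boullé, N., Halikias, D., Otto, S. E., Townsend, A. A zero-one law for one-shot system identification. arXiv:2607.15832, 2026.
- Bowen, R. Periodic points and measures for Axiom A diffeomorphisms. *Trans. Amer. Math. Soc.* 154, 1971.
- Bowen, R. *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms.* Springer, 1975.
- Cao, W., et al. BRITS: Bidirectional recurrent imputation for time series. *NeurIPS*, 2018.
- Choi, U J. A Takens embedding under stochastic coordinate erasure. arXiv:2611.35444, 2026.
- Collet, P. Statistics of closest return for some non-uniformly hyperbolic systems. *Ergodic Theory Dynam. Systems* 21, 2001.
- Deyle, E. R., Sugihara, G. Generalized theorems for nonlinear state space reconstruction. *PLoS ONE* 6, 2011.
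- Kopell, N. Commuting diffeomorphisms. *Proc. Sympos. Pure Math.* 14, 1970.
- Koutsogiannis, A., Le, A. N., Moreira, J., Pavlov, R., Richter, F. K. Interpolation sets for dynamical systems. arXiv:2401.15339, 2024.
- Lu, Z., et al. Reservoir observers: Model-free inference of unmeasured variables in chaotic systems. *Chaos* 27, 2017.
- Markovsky, I. Exact system identification with missing data. *IEEE CDC*, 2013.
- Palis, J., de Melo, W. *Geometric Theory of Dynamical Systems.* Springer, 1982.
- Palis, J., Yoccoz, J.-C. Rigidity of centralizers of diffeomorphisms. *Ann. Sci. École Norm. Sup.* 22, 1989.
- Paparella, F. Filling gaps in chaotic time series. arXiv:nlin/0502044, 2005.
- Sauer, T., Yorke, J. A., Casdagli, M. Embedology. *J. Stat. Phys.* 65, 1991.
- Shinbrot, T., Ott, E., Grebogi, C., Yorke, J. A. Using chaos to direct trajectories to targets. *Phys. Rev. Lett.* 65, 1990.
- Sontag, E. D. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12, 2002.
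- Takens, F. Detecting strange attractors in turbulence. *Lecture Notes in Math.* 898, 1981.
- Tashiro, Y., et al. CSDI: Conditional score-based diffusion models for probabilistic time series imputation. *NeurIPS*, 2021.
- Vaidyanathan, P. P., Pal, P. System identification with sparse coprime sensing. *IEEE Signal Process. Lett.* 17, 2010.
- Viswanath, D., et al. Metric entropy and the optimal prediction of chaotic signals. arXiv:1102.3202, 2011.
- Zeng, Z., et al. A sampling theorem for exact identification of continuous-time nonlinear dynamical systems. *IEEE CDC*, 2022.

## A Recurrence Estimates

*Proof of Proposition 3.3.* Let $\varepsilon\le1$. Choose $0\le\varphi\le1$ equal to $1$ on $B(y,\varepsilon)$ and $0$ outside $B(y,2\varepsilon)$, with $\|\varphi\|_{\rm Lip}\le2/\varepsilon$. For finite $I$, (A1) bounds the variance of $\sum_{t\in I}\varphi(x_t)$ by $C|I|\varepsilon^{-2}$. Chebyshev's inequality gives
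$$\mathbb P\big(x_t\notin B(y,2\varepsilon)\text{ for all }t\in I\big)\le \frac{C}{\varepsilon^2\,\mu(B(y,\varepsilon))^2\,|I|}. \tag{2}$$

(a) Apply (2) to large finite subsets of each tail of $I$, with $\varepsilon$ rational and $y$ in a countable dense subset of $A$.

(b) Cover $A$ by $C\varepsilon^{-d}$ balls of radius $\varepsilon$. Those of mass below $\varepsilon^{d+1}$ have total mass at most $C\varepsilon$. Applying (2) to the others gives
$$\mathbb P\Big(\min_{t\in I}\|x_t-x_s\|>3\varepsilon\Big)\le C\varepsilon+C\varepsilon^{-3d-4}|I|^{-1}.$$
Take $\varepsilon=|I|^{-1/(3d+5)}$.

(c) For $\eta\le1$, take a maximal $\eta$-separated set $\{y_j\}\subset A$. Choose bumps $\varphi_j$ equal to $1$ on $B(y_j,2\eta)$ and vanishing outside $B(y_j,3\eta)$. Their supports have bounded overlap, so (A1) and (A2) give
$$\mathbb P(\|x_0-x_q\|\le\eta)\le\sum_j\mathbb E[\varphi_j(x_0)\varphi_j(x_q)]\le C\eta^\gamma+C\eta^{-d-2}\kappa^q. \tag{3}$$

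By stationarity it suffices to treat $\|x_0-x_n\|\le\varepsilon<1$ with $n\ge1$. Let $\lambda\ge2$ be a Lipschitz constant of $f$, and put $q_0=\log(1/\varepsilon)/(4\log\lambda)$. Let $q$ be the least multiple of $n$ with $q\ge q_0$. Either $q=n$, or $q<2q_0$ and
$$\|x_0-x_q\|\le\varepsilon\sum_{0\le j<q/n}\lambda^{jn}\le\varepsilon\lambda^q\le\sqrt\varepsilon .$$
In both cases $\|x_0-x_q\|\le\sqrt\varepsilon$, and $\kappa^q\le\varepsilon^c$ for a fixed $c>0$. Use (3) with $\eta=\varepsilon^{c'}$, where $c'=\min\{1/2,\ c/(2d+4)\}$.

Finally, take $\beta$ to be the smaller of the exponents obtained in (b) and (c). $\square$

## B Correctness of Algorithm 1

For a point $p$ of period $n$, call $Df^n(p)$ its *return matrix*. Its Lyapunov exponents are the numbers $n^{-1}\log|\zeta|$, where $\zeta$ is an eigenvalue of that matrix. Write $\Phi_{i,P}(x)=((f^px)_i)_{p\in P}$. Let $\mathcal G$ consist of the maps $f\in\mathcal E^r$ satisfying:

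- **(G1)** Distinct periodic orbits have no Lyapunov exponent in common.
- **(G2)** For every $i$ and every $P$ with $|P|=m=5d^2$, the map $\Phi_{i,P}$ is an embedding on $f(Q)$.

**Lemma B.1.** *The set $\mathcal G$ is residual.*

*Proof.* We use the following part of the Kupka–Smale theorem (Palis & de Melo, 1982). For each $L$, the maps whose periodic points of period at most $L$ are all hyperbolic form an open dense set. These points are finite in number and vary continuously with the map.

Local perturbations that leave these orbits in place can vary their return matrices independently over open sets. Hence (G1), restricted to periods at most $L$, holds on an open dense set. Condition (G2) is open for each $(i,P)$, because it says that $\Phi_{i,P}\circ f$ embeds $Q$. It remains to prove that it is dense.

Put $L=\max P$. We may assume that $f$ is $C^\infty$ and that the set $Y$ of points of period at most $L$ is finite. We may also assume that each return matrix $B$ on $Y$ has this property: for all $0\le q_1<\dots<q_d\le L$, some row vector $c$ makes $cB^{q_1},\dots,cB^{q_d}$ independent. Indeed, the property is invariant under conjugation. It holds for diagonal matrices with distinct positive entries, so it fails only on a proper algebraic set.

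Let $u$ range over the polynomials of a fixed degree, large enough to prescribe values and gradients at any $2m$ distinct points. Put $\phi_u(x)=x_i+u(x)$ and $\Phi^u(x)=(\phi_u(f^px))_{p\in P}$.

We use a dimension count. Consider equations that are smooth in a variable on a manifold $N$ and affine in $u$, with rank in $u$ everywhere greater than $\dim N$. For almost every $u$ they have no solution, because the solution set lies locally in a manifold of dimension smaller than that of the $u$-space. On the interior of $Q$ there are four cases.

1. *The equation $\Phi^u(x)=\Phi^u(x')$, with $x\notin Y$ and $x'\ne x$.* The edges $\{f^px,f^px'\}$ form a graph with no loops, no isolated vertices and at least $m$ vertices. The rank is the number of vertices minus the number of components. It is therefore at least $m/2>2d$.
2. *The same equation with distinct $x,x'\in Y$.* There are finitely many pairs, each of rank at least $1$.
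3. *The equation $D\Phi^u(x)v=0$, with $x\notin Y$ and $\|v\|=1$.* The rank is $m>2d-1$.
4. *Immersion at a point $x\in Y$ of period $n$.* If $P$ meets at least $d$ residue classes modulo $n$, then $d$ rows of $D\Phi^u(x)$ can be prescribed freely. Otherwise one class contains $d$ elements $p_0+nq_j$ of $P$. The corresponding rows are $D\phi_u(y)B^{q_j}Df^{p_0}(x)$, where $y=f^{p_0}x$ has return matrix $B$. In both cases some $d\times d$ minor is a nonzero polynomial in $u$.

Thus $\Phi^u$ embeds $f(Q)$ for arbitrarily small $u$. Let $\rho$ be a smooth cutoff supported in the interior of $Q$ and equal to $1$ near $f(Q)$. Put $H(x)=x+\rho(x)u(x)e_i$. The map $HfH^{-1}$ is close to $f$, and its delay map equals $\Phi^u\circ H^{-1}$ on its image $H(f(Q))$. This proves density. $\square$

**Lemma B.2** (Unique roots). *Assume (G1), (A2) and (A3). If $g:A\to A$ is Lipschitz and $g^k=f^k$ on $A$, then $g=f$ on $A$.*

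*Proof.* The map $g$ commutes with $f^k$. It is bi-Lipschitz, with inverse $g^{k-1}f^{-k}$. For a periodic point $p\in A$, put
$$\chi(p)=\limsup_{n\to\infty}\frac1{kn}\log\ \limsup_{y\to p,\ y\in A\setminus\{p\}}\frac{\|f^{kn}y-f^{kn}p\|}{\|y-p\|}.$$
The inner limit is the maximum of $\|Df^{kn}(p)v\|$ over the unit limit directions $v$ of $A$ at $p$. This set is nonempty because $p$ is not isolated. Choosing among these directions a basis of their span shows that $\chi(p)$ is a Lyapunov exponent of $p$.

The point $g(p)$ is periodic, and $\chi(g(p))=\chi(p)$ because $g$ is bi-Lipschitz and commutes with $f^k$. By (G1), $g(p)$ lies on the orbit of $p$.

Suppose the period $n$ of $p$ is coprime to $k$. Then $g(p)=f^{ka}(p)$ for some $a$. Commutation gives $f^k(p)=g^k(p)=f^{k^2a}(p)$, so $ka\equiv1\pmod n$. Hence $g(p)=f(p)$. Such points are dense by (A3). $\square$

*Proof of Theorem 4.1.* By (G2), $\Phi=\Phi_{i_0,P}$ is bi-Lipschitz on $A\subset f(Q)$. By Proposition 3.3(a), Step 2 gives $W=\Phi(A)$ and $F=\Phi f^k\Phi^{-1}$. Lemma B.2 shows that its only Lipschitz $k$th root is $R=\Phi f\Phi^{-1}$, which is invertible. Step 4 therefore gives $w_s=\Phi(x_s)$ for all $s$. Applying Proposition 3.3(a) to the observation times of channel $i$ shows that Step 5 gives $h_i=(\Phi^{-1})_i$. $\square$

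*Proof of Corollary 4.2.* Replace $I$ by an infinite subset for which there are fixed offsets $o_i\ge0$ with $(i,t+o_i)\in\mathcal M$ for all $i$ and all $t\in I$. Consider the noisy versions of the vectors
$$\big(w_t,\ w_{t+k},\ (x_{i,t+o_i})_{i\le d}\big),\qquad t\in I.$$
At each frequency, the empirical characteristic function of the first $n$ vectors has variance $O(1/n)$, by (A1) and independence of the noise. It converges almost surely along square values of $n$, and hence along all $n$ by boundedness.

Use rational frequencies and divide by the known Gaussian factor. This determines the law of the noiseless vector. Its support is the graph of $(F,(h_i\circ R^{o_i})_i)$ over $W$. Lemma B.2 determines $R$, and hence $h=(h_i)_i$. Finally, $A=h(W)$ and $f|_A=hRh^{-1}$. $\square$

## C Interpolation Through Sparse Masks

Let $\mathcal M$ be sparse, with $Z(w)<\infty$. For each $n$, cut the list of observed entries at a longest of the $d$ gaps between $t_n,\dots,t_{n+d}$. That gap is positive and is at least $(t_{n+d}-t_n)/d$.

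The cuts divide the mask into *clusters* of at most $d$ entries. Let cluster $j$ have first time $s_j$ and last time $\tau_j$, and put $\ell_j=s_{j+1}-\tau_j\ge1$. Then
$$\sum_jw^{d\ell_j}\le Z(w)<\infty. \tag{4}$$
For a block mask, the clusters are the observed snapshots. Let $a_j\in\mathbb R^{J(\tau_j)}$ denote the data at time $\tau_j$.

**Proposition C.1.** *Suppose the data are bounded and, for some $\delta\in(0,1)$,*
$$\|a_j-a_k\|\ge\delta^{\max(\ell_j,\ell_k)}\quad\text{whenever } j\ne k \text{ and } J(\tau_j)=J(\tau_k). \tag{5}$$
*Then the data have a $C^r$ completion.*

*Proof.* **Step 1: reduction to a torus.** Consider the pairs $(n,J)$ with $J\subset\{1,\dots,d\}$ and $\max(1,|J|)\le n\le d$. For each pair, choose a point $p_{n,J}$ whose coordinates in $J$ vanish. We can keep these points at mutual distance at least $10$, because only one pair has $|J|=d$. Choose $b$ so that $(-b,b)^d$ contains every ball $B(p_{n,J},5)$. Put
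$$S(\theta)=\big(b\sin(\theta_i/b)\big)_{i\le d},\qquad D=[-\pi b/2,\pi b/2]^d,\qquad\Lambda=2\pi b\,\mathbb Z^d .$$

Rescale the data to be small, and replace each datum $a$ by $b\arcsin(a/b)$. We may then assume that the data at each time have norm at most $1$. Condition (5) still holds with a smaller $\delta$.

Let $h$ be a $C^r$ diffeomorphism of $D$ equal to the identity outside $(-b,b)^d$. Extend it to $\mathbb R^d$ so that it commutes with the reflections in the faces of $D$, and hence with translations by $\Lambda$. For an odd integer $K$, put $G=Kh$. This map descends to $\mathbb R^d/\Lambda$.

We have $S\circ h=\tilde h\circ S$, where $\tilde h$ is $C^r$ and equals the identity outside a compact subset of $(-b,b)^d$. Also, $\sin K\phi$ is a polynomial in $\sin\phi$. Hence $S\circ G=g\circ S$ for a $C^r$ map $g$ of $\mathbb R^d$.

It therefore suffices to find an orbit of $G$ that matches the transformed data modulo $\Lambda$. Its image under $S$ is the required completion. Since $G$ is a bijection of $\mathbb R^d$, the orbit can be extended back to time $0$.

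**Step 2: reproducing each cluster.** For $1\le n\le d$, choose an $n$-dimensional subspace $V_n$ with two properties. It contains a vector with rationally independent coordinates, and it projects onto $\mathbb R^J$ whenever $|J|\le n$. Almost every subspace qualifies. Put $W_{n,J}=\{v\in V_n:v_J=0\}$.

For $|J|<n$, choose a rotation taking $W_{n,J}$ to $V_{n-|J|}$. Let $h_0$ be a smooth diffeomorphism that acts on $\bar B(p_{n,J},3)$ as this rotation about $p_{n,J}$. We require it to be the identity outside the corresponding balls of radius $4$. Such a map exists because $SO(d)$ is connected.

We claim that there is $K_0$ with the following property. Take any flat $n$-dimensional disc parallel to $V_n$ of radius at least $K_0$. Take any $J$ with $|J|\le n$ and any $a\in\mathbb R^J$ with $\|a\|\le1$. Then some $\Lambda$-translate of the disc contains a unit disc that

- is parallel to $W_{n,J}$, and so is a single point if $|J|=n$;
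- has its center within distance $2$ of $p_{n,J}$;
- satisfies $\theta_J=a$ throughout.

To see this, let $c\ge1$ bound the norms of fixed right inverses of all the projections $V_n\to\mathbb R^J$. By Kronecker's theorem, every sufficiently long segment in the irrational direction is $1/(2c)$-dense modulo $\Lambda$. So a translate of the disc has a point within $1/(2c)$ of $p_{n,J}+a$, at bounded distance from its center. Here $a$ is padded with zeros. A correction in $V_n$ of norm at most $1/2$ makes $\theta_J=a$. This proves the claim.

Let $K\ge K_0$. If $|J|<n$, then $Kh_0$ maps the unit disc just found to a flat disc of radius $K$ parallel to $V_{n-|J|}$. We can therefore apply the claim successively at $t=s_j,\dots,\tau_j$, starting from any large disc. At time $t$ we take $J=J(t)$, and we take $n$ to be the number of entries of cluster $j$ at times $\ge t$.

At time $\tau_j$ the disc is a point. Pulling it back gives points $\theta_t$ that match the data and satisfy
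$$Kh_0(\theta_t)\in\theta_{t+1}+\Lambda\qquad(s_j\le t<\tau_j). \tag{6}$$

Call the balls $\bar B(p_{|J|,J},3)$ *exit balls*. The map $h_0$ is the identity on them, and the points $\theta_t$ with $s_j\le t<\tau_j$ lie outside them. The point $y_j=\theta_{\tau_j}$ lies within distance $2$ of the center of the exit ball for $J(\tau_j)$. By (5), and because different exit balls are far apart,
$$\|y_j-y_k\|\ge\delta^{\max(\ell_j,\ell_k)}\qquad(j\ne k). \tag{7}$$
The points $y_j$ depend on $K$, but $\delta$ does not.

**Step 3: joining the clusters.** Let $\mathcal H$ be the set of maps $h=h_0+\psi$ on $D$, where $\psi$ is $C^r$, is supported in the exit balls, and satisfies $\|D\psi\|\le1/2$. Extend these maps as in Step 1. Each of them satisfies (6).

Since $h=h_0\circ(\mathrm{id}+\psi)$, the map $K^{-1}h^{-1}$ is a bijection of $\mathbb R^d$ with Lipschitz constant at most $\eta=2\operatorname{Lip}(h_0^{-1})/K$. Assume $\eta\le1/3$. For $\lambda\in\Lambda$, define
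$$\Omega_j(h,\lambda)=(K^{-1}h^{-1})^{\ell_j-1}\big(K^{-1}(\theta_{s_{j+1}}+\lambda)\big).$$
Then $G^{\ell_j}(y_j)=\theta_{s_{j+1}}+\lambda$ is equivalent to
$$h(y_j)=\Omega_j(h,\lambda). \tag{8}$$

Let $C_0$ be the covering radius of $\Lambda$. As $\lambda$ varies, the points $\Omega_j(h,\lambda)$ are $C_0\eta^{\ell_j}$-dense in $\mathbb R^d$. Moreover, $\|K^{-1}h^{-1}-K^{-1}h'^{-1}\|_\infty\le\eta\|h-h'\|_\infty$ for $h,h'\in\mathcal H$. Summing a geometric series gives
$$\|\Omega_j(h,\lambda)-\Omega_j(h',\lambda)\|\le\tfrac12\|h-h'\|_\infty. \tag{9}$$

We solve (8) by induction on the gap length $\ell\ge1$. Suppose $h_{\ell-1}\in\mathcal H$ satisfies (8), with $\lambda=\lambda_j$, whenever $\ell_j<\ell$. For each $j$ with $\ell_j=\ell$, choose $\lambda_j$ so that the error in (8) for $h_{\ell-1}$ is at most $C_0\eta^\ell$.

Fix a smooth bump $0\le\varphi\le1$ supported in $B(0,1/3)$, with $\varphi(0)=1$. On $D$, put
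$$h^v(\theta)=h_{\ell-1}(\theta)+\sum_{j:\ \ell_j\le\ell}v_j\,\varphi\big((\theta-y_j)/\delta^\ell\big),\qquad\max_j\|v_j\|\le2C_0\eta^\ell .$$
The sum is finite by (4), and its terms have disjoint supports by (7). Its $C^r$ norm is thus at most $C_1(\eta/\delta^r)^\ell$, with $C_1$ independent of $K$. We fix $K$ at the outset so large that
$$\sum_{\ell\ge1}C_1(\eta/\delta^r)^\ell\le1/2 .$$
Then every $h^v$ belongs to $\mathcal H$.

By (9), the map $v\mapsto(\Omega_j(h^v,\lambda_j)-h_{\ell-1}(y_j))_j$ is a $\tfrac12$-contraction in the maximum norm. It sends $0$ to a vector of norm at most $C_0\eta^\ell$. It therefore preserves the allowed set of $v$ and has a fixed point. For this $v$, the map $h_\ell=h^v$ satisfies (8) whenever $\ell_j\le\ell$.

The maps $h_\ell$ converge in $C^r$ to some $h\in\mathcal H$. By (9), the limit satisfies (8) for every $j$. Together with (6), this gives the required orbit. $\square$

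*Proof of Theorem 4.4, sparse case.* Suppose random data satisfy, for some $c>0$,
$$\mathbb P(\|a_j-a_k\|\le\varepsilon)\le C\varepsilon^c\quad\text{for all }\varepsilon>0\text{ and all pairs in (5)}. \tag{10}$$
The expected number of pairs violating (5) is at most $C(\sum_j\delta^{c\ell_j/2})^2$. By (4), this is finite for small $\delta$. Almost surely there are finitely many violations, and none has $a_j=a_k$. Decreasing $\delta$ removes them, so Proposition C.1 applies.

Independent uniform data satisfy (10), which proves the sparse half of (i).

For (ii), add $\mathcal F$ to the mask, which stays sparse. Give its entries independent Gaussian values, and let $O$ be Haar distributed. Pairs involving a Gaussian coordinate satisfy (10). For the other pairs, a coordinate of a uniform unit vector has modulus at most $\sqrt\varepsilon$ with probability $O(\sqrt\varepsilon)$. Proposition 3.3(c) then gives
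$$\mathbb P\big(|(O(x_s-x_t))_i|\le\varepsilon\big)\le C\varepsilon^{\beta/2}+C\sqrt\varepsilon\qquad(s\ne t).$$
Fubini's theorem proves (ii). For a block mask, first enlarge $\mathcal F$ to whole snapshots. Every $a_j$ is then a full vector, and Proposition 3.3(c) gives (10) without $O$. $\square$

*Proof of Theorem 4.4, rich case.* Let $n(L)$ count the indices $n$ with $t_{n+d}-t_n=L$. Richness implies $\sup_{L\ge1}n(L)^{1/L}=\infty$. Up to time translation, there are at most $(d(L+1))^{d+1}$ patterns of $d+1$ entries with span $L$. Groups of $d+1$ consecutive entries are disjoint if their starting indices are distinct and agree modulo $d+1$. Hence, for every $B$, some such pattern of some span $L\ge1$ has at least $B^L$ disjoint translates in $\mathcal M$.

Fix an integer $N$, and suppose there is a completion in $[-N,N]^d$ with an $N$-Lipschitz map. The data vectors on these translates lie in the image of $[-N,N]^d$ under a map with $N^L$-Lipschitz coordinates. Divide $[0,1]^{d+1}$ into $q^{d+1}$ equal cubes. That image meets at most $C(N^{L+1}q)^d$ of them, where $C\ge1$ depends only on $d$.

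Take $q=q_0^L$ with an integer $q_0>CN^{2d}$. Then some cube contains no data vector. The vectors are independent and uniform, so for $B\ge q_0^{2d+2}$ this has probability at most
$$q^{d+1}\exp(-B^Lq^{-d-1})\le q^{2d+2}B^{-L}\le q_0^{2d+2}/B .$$
Let $B\to\infty$, and take the union over $N$. $\square$

## D Uniqueness for Block and Random Masks

*Proof of Theorem 4.5(i).* Let $g$ be the map of any Lipschitz completion. None of the null sets below depends on $g$. Put $I_L=\{s_j:\ell_j=L\}$, so that
$$g^L(x_t)=f^L(x_t)\qquad(t\in I_L).$$
We first find lags $L_1<L_2<\cdots$, depending only on the mask, such that almost surely
$$g^{L_k}(x_s)-x_{s+L_k}\to0\qquad\text{for every observed time } s. \tag{11}$$

If some $I_L$ is infinite, Proposition 3.3(a) gives $g^L=f^L$ on $A$, and we take $L_k=kL$.

Otherwise, richness provides increasing lags with $|I_{L_k}|\ge k^{L_k}$. Fix $s$. By Proposition 3.3(b) and the Borel–Cantelli lemma, for all large $k$ there is $t\in I_{L_k}$ with $\|x_t-x_s\|\le3k^{-\beta L_k}$. If $\lambda$ is a common Lipschitz constant of $f$ and $g$, then
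$$\|g^{L_k}(x_s)-f^{L_k}(x_s)\|\le6(\lambda k^{-\beta})^{L_k}\to0 .$$
This proves (11).

Now fix an observed time $s>0$. Since $g^s(x_0)=x_s$ exactly,
$$g^s\big(g^{L_k}(x_0)\big)=g^{L_k}(x_s).$$
By (11), the left side is $g^s(x_{L_k})+o(1)$ and the right side is $f^s(x_{L_k})+o(1)$. By Proposition 3.3(a), every point of $A$ is a limit point of $(x_{L_k})$. Hence $g^s=f^s$ on $A$.

Because $f(A)=A$, the set of $n$ with $g^n=f^n$ on $A$ is closed under positive differences. It contains every observed time, and hence their greatest common divisor, which is $1$. Thus $g=f$ on $A$, and the completion is the trajectory.

To define the rule, let $\mathcal T_N$ be the compact set of sequences in $[-N,N]^d$ with $\|z_{t+1}-z_{s+1}\|\le N\|z_t-z_s\|$ for all $s,t$. By Kirszbraun's theorem, these are orbits of Lipschitz maps. Choose the least integer $N$ for which some member of $\mathcal T_N$ matches the data. For each entry, return its minimum over those members. Return zero if there is no such $N$. Compactness makes this rule Borel, and uniqueness makes it almost surely correct. $\square$

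*Proof of the first assertion of Theorem 4.5(ii).* For a sparse mask, use Theorem 4.4(ii). Suppose instead that all gaps are divisible by $k\ge2$. Choose $v$ with $\|v\|>\operatorname{diam}A$, and put $z_t=x_t+(t\bmod k)v$. The sets $A+jv$, $0\le j<k$, are disjoint. Near $A+jv$, define
$$g(z)=f(z-jv)+((j+1)\bmod k)\,v,$$
and extend by cutoffs. Then $(z_t)$ is a different $C^r$ completion. $\square$

*Proof of Theorem 4.6.* Suppose $\sum_tp_t^{d+1}=\infty$, and fix $i$. Consider the events that snapshot $2t$ is complete and $(i,2t+1)$ is observed. They are independent, and their probabilities are at least $p_{2t+1}^{d+1}$. By monotonicity these have infinite sum, so infinitely many of the events occur. Proposition 3.3(a) gives $g_i=f_i$ on $A$ for the map of every completion. This holds for each $i$, which proves the first claim.

If the series converges, then
$$\mathbb E\,Z(1/2)\le\sum_t\sum_{L\ge1}(d(L+1))^{d+1}\,2^{-L}\,p_t^{d+1}<\infty ,$$
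so the mask is almost surely sparse. $\square$

## E Nonexistence of an Imputation Rule

We prove the second assertion of Theorem 4.5(ii), using systems supported in a coordinate plane.

**A family of systems.** Identify $(\omega,\theta)\in\{0,1\}^{\mathbb N}\times\mathbb R/\mathbb Z$ with the planar point of angle $2\pi\theta$ and radius $1+\sum_n2\omega_n3^{-n-1}$. Let $\mu$ be the product of fair coin tossing and Lebesgue measure, and let $\sigma$ be the shift. Fix integers $q\ge1$ and $K>3^{rq}$. Define
$$f_\psi(\omega,\theta)=(\sigma\omega,\ K\theta+\psi(\omega)),\qquad\psi=\sum_{\ell\ge1}\psi_\ell ,$$
where $\psi_\ell$ depends only on the first $q\ell$ digits and takes values in $[0,K^{1-\ell}]$.

Cylinders of length $q\ell$ have radii separated by at least $3^{-q\ell}$. So $\psi_\ell$ extends to a function of the radius with $C^r$ norm at most $C3^{rq\ell}K^{1-\ell}$. These norms are summable, and $f_\psi$ extends to a compactly supported $C^r$ map of $\mathbb R^d$.

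The measure $\mu$ is invariant and satisfies (A2). The transfer operator of $f_\psi^n$ averages uniformly over the inverse branches
$$(\omega,\theta)\mapsto\Big(u\omega,\ K^{-n}(\theta+j)-\sum_{0\le i<n}K^{-i-1}\psi(\sigma^i(u\omega))\Big),$$
where $u\in\{0,1\}^n$, $0\le j<K^n$ and $\theta\in[0,1)$. Since $\psi$ is Lipschitz in the radius and $K\ge4$, each branch has range of diameter $O(3^{-n})$. This proves (A1), so every $(f_\psi,\mu)$ is chaotic.

**Gaps with a common divisor $k\ge2$.** The constants $\psi=0$ and $\psi=(1+K+\dots+K^{k-1})^{-1}$ give maps with the same $k$th iterate. From the same $x_0$ they produce identical data and different values of $x_1$. No rule succeeds for both.

**Sparse masks.** Draw the values $\psi_\ell(u)$ independently and uniformly from $[0,K^{1-\ell}]$. Independently draw $(\omega,\theta_0)\sim\mu$. The data are a function of $\omega$, $\theta_0$ and the increments
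$$\Delta_j=\theta_{s_{j+1}}-K^{\ell_j}\theta_{s_j}=\sum_{s_j\le t<s_{j+1}}K^{s_{j+1}-1-t}\,\psi(\sigma^t\omega)\pmod 1 .$$

Let $u_\ell(t)$ be the first $q\ell$ digits of $\sigma^t\omega$. Let $E$ be the event, depending only on $\omega$, that for every $j$:

- $u_{\ell_j}(t)\ne u_{\ell_j}(s_j)$ for each $t\ne s_j$ in an interval $[s_i,s_{i+1})$ with $\ell_i\le\ell_j$;
- $u_1(s_j)\ne0^q$ if $\ell_j=1$.

Two windows of length $q\ell$ at different positions coincide with probability $2^{-q\ell}$, even if they overlap. If $Z(w)<\infty$, at most $Z(w)w^{-\ell}$ gaps have length at most $\ell$. Hence
$$\mathbb P(E^c)\le\sum_j\big(1+\ell_jZ(w)w^{-\ell_j}\big)2^{-q\ell_j}.$$
We choose $q$ large enough that this is less than $1$.

Fix $\omega\in E$. Put $\zeta=\psi_1(0^q)$ and $\xi_j=\psi_{\ell_j}(u_{\ell_j}(s_j))$. Enumerate the gaps in order of nondecreasing length, which is possible because each length occurs finitely often. The variable $\xi_j$ is different from $\zeta$ and occurs in no earlier increment. It enters $\Delta_j$ only through $K^{\ell_j-1}\xi_j$, which is uniform modulo $1$. Thus the $\Delta_j$ are independent and uniform given $(\omega,\theta_0,\zeta)$. Consequently, conditionally on $E$, the variable $\zeta$ is uniform and independent of the data.

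Suppose a rule succeeded for every $f_\psi$. By Fubini's theorem it would almost surely return the whole trajectory. It would therefore give $\theta_{t+1}-K\theta_t$ at the first time $t$ with $u_1(t)=0^q$. Modulo $1$, this value lies within $\sum_{\ell\ge2}K^{1-\ell}\le1/3$ of $\zeta$. But conditionally on $E$, a function of the data lies that close to $\zeta$ with probability at most $2/3$. Since $\mathbb P(E)>0$, this is a contradiction. $\square$
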